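\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}

\title{Multilevel Evaluation of Integral Transforms on\\
Unstructured Anisotropic Volume Meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast evaluation algorithms for integral transforms usually treat neighboring
elements directly. On a mesh of $N$ strongly stretched elements this can take
order $N^2$ operations. The present work considers weakly singular,
asymptotically smooth convolution kernels and piecewise polynomial densities of
fixed degree on simplicial meshes in $\R^d$, in exact arithmetic. On every
conforming mesh of a Lipschitz polyhedron that satisfies the maximum angle
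condition, the transform can be applied with error $\eps$ in
$O(N\log^{2d+1}(1/\eps))$ operations, after a set-up of
$O(N\log^{c}(1/\eps))$ operations. The constants do not depend on the sizes,
aspect ratios or orientations of the elements. The proof shows that such a mesh
carries a Lipschitz field of convex bodies along which it can be semi-coarsened.
Without the angle condition, and for $d\ge3$, $N$ point values can be computed in
$O(N^{2-2/d+\eta}\log^c(1/\eps))$ operations for every $\eta>0$. For the Newton
kernel, this task is shown to be at least as hard as Hopcroft's incidence problem
for integer data in $\R^{d-1}$. Thus, on general tetrahedral meshes, the exponent
$4/3$ can be lowered only if it can be lowered for that problem in the plane.
\end{abstract}

%---------------------------------------------------------------
\section{Introduction}

Volume potentials, nonlocal diffusion and volume integral equations all require
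the repeated evaluation of transforms
\begin{equation}\label{eq:int}
Gu(x)=\int_\Omega G(y-x)\,u(y)\dd y,\qquad x\in\Omega\subset\R^d,
\end{equation}
with a kernel that is singular at the origin and increasingly smooth away from it.
If $u$ is given on $N$ elements, direct evaluation at $N$ points takes $N^2$
element integrals. Multipole expansions~\cite{GR}, panel clustering~\cite{HN},
hierarchical matrices~\cite{Ha} and multilevel multi-integration~\cite{BL} bring
the cost down to almost $O(N)$. Their standard work estimates use that few pairs
of elements are close relative to their diameters.

Edge singularities and boundary layers, however, are resolved efficiently by
stretched elements, and then this property fails. In a bundle of $N$ needles of
unit length, every pair is close. One would like the cost of the evaluation to be
governed by the smoothness of the continuum kernel, whatever the mesh. Brandt and
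Venner~\cite{BV} formulated this aim and pursued it in one dimension. Van
Brummelen and Venner~\cite{vBV} extended their method to several dimensions. They
found that the corrections then occupy entire strips of the grid, and that these
can be coarsened along the strips. Their analysis concerns uniform Cartesian
grids and leaves local refinement open.

The closest rigorous results known to us concern structured meshes on surfaces.
Graham, Grasedyck, Hackbusch and Sauter~\cite{GGHS} integrate analytically in the
direction of stretching, and obtain almost linear cost for a model problem with
refinement toward an edge. Harbrecht and von Rickenbach~\cite{HvR} compress
boundary integral operators in anisotropic tensor product wavelet bases. Recent
work on volume potentials over unstructured tetrahedral meshes~\cite{ABFP}
assumes the usual mesh quality bounds.

In the present work the meshes are unstructured, the dimension is arbitrary, and
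no directions of stretching are given. Theorem~\ref{th:main} shows that the
maximum angle condition, the standard hypothesis of anisotropic interpolation
theory~\cite{BA,Ja,Kr}, suffices for almost linear cost on conforming meshes.
The condition permits arbitrarily thin needles and plates, arbitrarily many
elements at a vertex, and arbitrarily large jumps in size between neighbors.
Nevertheless, it forces enough coherence on the mesh for the directional
coarsening of~\cite{vBV} to have a coordinate-free counterpart.
Theorems~\ref{th:general} and~\ref{th:hard} describe what happens in three or more
dimensions when the condition is dropped. Point evaluation is then possible with
exponent $2-2/d$, and it contains Hopcroft's problem in $\R^{d-1}$.

Several tools are borrowed. Covers for slowly varying metrics, and cut-off
functions with controlled derivatives, are treated in~\cite[Ch.~I]{Ho}.
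Hierarchies of Macbeath regions of a single convex body were used by Arya,
da~Fonseca and Mount~\cite{AFM} for membership queries. Mirebeau~\cite{Mi}
associates Lipschitz metrics with meshes whose neighboring elements have
comparable shapes. Lipschitz selections~\cite[Ch.~9]{AF} and multilevel range
searching~\cite{Ch,Ma} are classical; the versions needed are derived in the
appendices. The main new steps are Lemma~\ref{le:lip}, by which the Macbeath
regions of different elements fit together, and Lemma~\ref{le:smooth}, by which
softened transforms are smooth along these regions.

%---------------------------------------------------------------
\section{Discretization and main results}\label{s:discr}

Let $d\ge2$ and $Q=[-1,1]^d$, and let $|\cdot|$ be the Euclidean norm. The kernel
is smooth away from the origin and \emph{asymptotically smooth} in the sense that
\begin{equation}\label{eq:asym}
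|\partial^\alpha G(t)|\le c_G\,\gamma^{|\alpha|}\,|\alpha|!\;|t|^{-a-|\alpha|},
\qquad 0\ne t\in 2Q,
\end{equation}
for all multi-indices $\alpha$ and some $0\le a<d$. Examples are $|t|^{-a}$,
$\log|t|$, the gradient of the Newton kernel, and the Helmholtz kernel at a fixed
wave number.

The closed domain $\Omega$ has diameter at most one. It is the union of a set $\T$
of $N$ nondegenerate closed simplices with disjoint interiors. The density belongs
to the space $V$ of possibly discontinuous piecewise polynomials of degree at most
$s$, and is given by its coefficients on each element. Theorem~\ref{th:main} uses
three further hypotheses.
\begin{itemize}
\item[(M1)] \emph{Conformity.} Two elements are disjoint or meet in a common face.
\item[(M2)] \emph{Quasi-convexity.} Any $x,y\in\Omega$ are joined by a polygonal
path in $\Omega$ of length at most $\kappa|x-y|$.
\item[(M3)] \emph{Maximum angle condition.} There is a $\sigma\in(0,1]$ such that,
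for every $\xi\in\R^d$, every element has an edge $[v,v']$ with
$|\xi\cdot(v-v')|\ge\sigma\,|\xi|\,|v-v'|$.
\end{itemize}
Hypothesis (M2) concerns only the domain, and holds for every connected Lipschitz
polyhedron. Hypothesis (M3) is Jamet's condition~\cite{Ja}. For tetrahedra it is
equivalent to K\v{r}\'{\i}\v{z}ek's requirement~\cite{Kr} that all face angles and
dihedral angles stay away from $\pi$; see~\cite[Prop.~1.1]{Ra}.

Work is counted in exact real arithmetic. Arithmetic operations, comparisons and
evaluations of $G$ have unit cost. Chebyshev nodes, the constants in the
hypotheses and, for a conforming mesh, the incidences between elements and faces
are taken as given. The letter $c$ and the symbol $O(\cdot)$ refer to positive
constants that depend only on $d,s,a,c_G,\gamma$. The letter $C$ denotes a quantity
bounded by $c\,(\kappa/\sigma)^c$. Both may change from line to line. Throughout,
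\[
0<\eps\le\tfrac12,\qquad \ell=\log_2(1/\eps).
\]

\begin{theorem}\label{th:main}
Assume \eqref{eq:asym} and {\rm(M1)--(M3)}. There is a linear map $\tilde G$ from
$V$ to the piecewise polynomial functions on $\Omega$ such that
\begin{equation}\label{eq:err}
\|Gu-\tilde Gu\|_{L^q(\Omega)}\le\eps\,\|u\|_{L^q(\Omega)},
\qquad u\in V,\quad 1\le q\le\infty .
\end{equation}
For $q=\infty$ the bound holds at every point. After a set-up of $CN\ell^c$
operations, which is independent of $u$,
\begin{itemize}
\item[(i)] a representation of $\tilde Gu$ is computed in $CN\ell^{2d+1}$ operations;
\item[(ii)] from it, $\tilde Gu(x)$ is obtained at any $x\in\Omega$ in
$C\ell^{d+1}$ operations;
\item[(iii)] from it, the integrals of $\tilde Gu$ against all element basis
functions of $V$ are obtained in $CN\ell^{2d+1}$ operations.
\end{itemize}
\end{theorem}

It is pointed out in~\cite{vBV} that, inside a solver, the fast operator must also
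reproduce the behavior of the exact operator on highly oscillatory densities. For
Riesz kernels this costs only logarithmic factors.

\begin{corollary}\label{co:stab}
Assume {\rm(M1)--(M3)}. Let $G(t)=|t|^{-a}$ with $0<a<d$, let $h$ be the smallest
inradius of an element, and let $0<\vartheta\le\frac12$. There is a choice of $\eps$
with $\ell=O(\log(1/(\vartheta h)))$ for which
\[
|\langle Gu-\tilde Gu,v\rangle|\le\vartheta\,
\langle Gu,u\rangle^{1/2}\langle Gv,v\rangle^{1/2},\qquad u,v\in V .
\]
\end{corollary}

The next two results concern meshes without an angle condition.

\begin{theorem}\label{th:general}
Let $d\ge3$ and $\eta>0$, and assume \eqref{eq:asym} but none of {\rm(M1)--(M3)}.
For $u\in V$, the values of $Gu$ at $N$ given points of $\Omega$ can be computed with
error at most $\eps\|u\|_{L^\infty}$ in $c_\eta N^{2-2/d+\eta}\ell^c$ operations,
set-up included. Here $c_\eta$ also depends on $\eta$.
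\end{theorem}

\emph{Hopcroft's problem} in $\R^m$ asks whether any of $n$ given points lies on
any of $n$ given hyperplanes. The classical algorithms have exponent $2m/(m+1)$;
see~\cite{Ma,CZ}. In the plane, order $n^{4/3}$ is necessary for a restricted class
of algorithms~\cite{Er}, and we know of no algorithm with a smaller exponent.

\begin{theorem}\label{th:hard}
Let $d\ge3$ and $G(t)=|t|^{2-d}$. Consider an instance of Hopcroft's problem in
$\R^{d-1}$ with $n\ge2$ and with integer data bounded in modulus by $M\ge2$. In
$O(n)$ operations one can construct a conforming mesh of a cube with $O(n)$
simplices, a piecewise constant $u$ with values in $\{0,1\}$, and $2n$ points of the
cube, with the following property. The values of $Gu$ at these points, with error
at most $(nM)^{-c}$, decide the instance in $O(n)$ further operations. The mesh
satisfies {\rm(M3)} with $\sigma\ge(nM)^{-c}$.
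\end{theorem}

Hence an algorithm that performs the task of Theorem~\ref{th:general} in
$O(N^\beta\ell^c)$ operations, $\beta\ge1$, solves Hopcroft's problem in $\R^{d-1}$
in $O(n^\beta\log^c(nM))$ operations. Note that $2m/(m+1)=2-2/d$ for $m=d-1$.
Similarly, if the polynomial dependence on $1/\sigma$ in Theorem~\ref{th:main}
could be reduced to $\sigma^{-o(1)}$ for some $d\ge3$, then instances with
polynomially bounded data could be solved in $n^{1+o(1)}$ operations. These are
reductions; no unconditional lower bound is claimed.

%---------------------------------------------------------------
\section{Coarse grids}\label{s:grids}

In Sections~\ref{s:grids} to~\ref{s:work}, (M1)--(M3) are assumed. For a vertex
$v$, let $\lambda_v$ be the continuous piecewise linear hat function. To each
$x\in\Omega$ we assign the Minkowski sum of segments
\begin{equation}\label{eq:Z}
Z_x=\sum_v\lambda_v(x)\,[-1,1]\,(v-x).
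\end{equation}
This set is convex and symmetric, and at most $d+1$ terms are nonzero. It measures
how far one can move from $x$ in each direction without leaving the face that
contains $x$. To make this precise, let $x\in T\in\T$, read the $\lambda_v$ as the
barycentric coordinates of $T$, and put
\[
M_x=(T-x)\cap(x-T)
=\{\xi:\ |\nabla\lambda_v\cdot\xi|\le\lambda_v(x)\text{ for all vertices $v$ of }T\}.
\]
The set $x+M_x$ is the Macbeath region of $T$ at $x$.

\begin{lemma}\label{le:lip}
Let $L=\sqrt d\,(1+\kappa/\sigma)$. For all $x,y\in\Omega$:
\begin{itemize}
\item[(i)] $M_x\subset Z_x\subset2M_x$;
\item[(ii)] the Hausdorff distance between $Z_x$ and $Z_y$ is at most $L|x-y|_\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Every $\xi$ satisfies $\xi=\sum_v(\nabla\lambda_v\cdot\xi)(v-x)$, with the sum
over the vertices of $T$. This gives the first inclusion. If
$\xi=\sum_v\theta_v\lambda_v(x)(v-x)$ with $|\theta_v|\le1$, then
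\[
\nabla\lambda_w\cdot\xi=\lambda_w(x)\Big(\theta_w-\sum_v\theta_v\lambda_v(x)\Big),
\]
which gives the second.

(ii) Fix a unit vector $\omega$. The support function of $Z_x$ is
$h_x(\omega)=\sum_v\lambda_v(x)\,|\omega\cdot(v-x)|$. Let $If$ be the piecewise
linear interpolant of the $1$-Lipschitz function $f(z)=|\omega\cdot(z-y)|$. Its slope
along every edge is at most one in modulus, so that $|\nabla If|\le1/\sigma$ by (M3).
By (M1) and (M2), $If$ is Lipschitz on $\Omega$ with constant $\kappa/\sigma$. Since
$If(y)=h_y(\omega)$,
\[
h_x(\omega)\le If(x)+|x-y|\le h_y(\omega)+(1+\kappa/\sigma)\,|x-y| .
\]
The same holds with $x$ and $y$ exchanged.
\end{proof}

For a scale $\delta>0$, define
\[
K_x=Z_x+\delta Q .
\]
A coarse cell at $x$ will have the shape of $K_x$. Near the middle of a long edge
inside a bundle of needles, for instance, $K_x$ is as long as the edge, and its
thickness is about $\delta$. These shapes vary slowly.

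\begin{lemma}\label{le:slow}
Let $\Lambda=4+L$. If $x,y\in\Omega$ and $y\in x+\frac14K_x$, then
$\Lambda^{-1}K_x\subset K_y\subset\Lambda K_x$.
\end{lemma}

\begin{proof}
Choose $x'\in x+\frac14Z_x$ with $|y-x'|_\infty\le\delta/4$, and an element $T\ni x$.
Since $x'-x\in\frac12M_x$, we have $x'\in T$ and
$\frac12\lambda_v(x)\le\lambda_v(x')\le\frac32\lambda_v(x)$. Thus
$\frac12M_x\subset M_{x'}\subset\frac32M_x$, and Lemma~\ref{le:lip}(i) gives
$\frac14K_x\subset K_{x'}\subset3K_x$. By Lemma~\ref{le:lip}(ii), each of $K_y$ and
$K_{x'}$ is contained in $1+L/4$ times the other.
\end{proof}

An element, whatever its shape, is covered by few such bodies. Put
$m_\delta=1+\max\{0,\log(1/\delta)\}$.

\begin{lemma}\label{le:cover}
Let $0<\theta\le1$. For every $T\in\T$ there is an explicit set $Y_T\subset T$ of at
most $c\,\theta^{-c}m_\delta^d$ points such that the sets $y+\theta K_y$, $y\in Y_T$,
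cover $T$.
\end{lemma}

\begin{proof}
Let $\theta'=\theta/(d+1)$. Let $\Gamma$ consist of $0$ and of the numbers
$(1+\theta')^{-k}$, $k=0,1,\dots$, up to the first one that is at most
$\theta'\delta$. Let $Y_T$ consist of the points of $T$ that have at least $d$
barycentric coordinates in $\Gamma$. There are at most $(d+1)(\#\Gamma)^d$ of them.

Given $z\in T$, number the vertices so that $\lambda_0(z)\ge1/(d+1)$. Round
$\lambda_1(z),\dots,\lambda_d(z)$ down to $\Gamma$. This defines $y\in Y_T$ with
$\lambda_0(y)\ge1/(d+1)$ and
\[
z-y=\sum_{i=1}^d\big(\lambda_i(z)-\lambda_i(y)\big)(v_i-v_0).
\]
The terms with $\lambda_i(y)=0$ have length at most $\theta'\delta$, so that their sum
is in $\theta\delta Q$. In the other terms the coefficient is between $0$ and
$\theta'\lambda_i(y)$. Their sum $\xi$ therefore satisfies
$|\nabla\lambda_i\cdot\xi|\le\theta'\lambda_i(y)$ for $i\ge1$, and
$|\nabla\lambda_0\cdot\xi|\le\theta'\le\theta\lambda_0(y)$. Hence
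$\xi\in\theta M_y\subset\theta Z_y$.
\end{proof}

We now construct the coarse grid of scale $\delta$. Let
\begin{equation}\label{eq:rho}
\rho_1=\frac1{4\kappa\sqrt d},\qquad 0<\rho\le\frac{\rho_1}{2d},\qquad
\theta=\frac{\rho}{2\Lambda}.
\end{equation}
The parameter $\rho$ is fixed in~\eqref{eq:rhofix} below, and satisfies $1/\rho\le C$.
Run through the points of all the sets $Y_T$ in any order. Whenever an unmarked
point $x$ is met:
\begin{itemize}
\item[(a)] accept $x$ as a \emph{center};
\item[(b)] determine the list $\T_x$ of the elements that meet $x+\rho_1K_x$;
\item[(c)] for all $T\in\T_x$, mark the points of $Y_T$ that lie in
$x+\frac12\rho K_x$.
\end{itemize}
For a center $x$, choose vertices $\xi_1,\dots,\xi_d$ of the polytope $K_x$ that
maximize $|\det(\xi_1,\dots,\xi_d)|$. The \emph{cell} of $x$ is the parallelepiped
$B_x=x+\rho\sum_i[-1,1]\,\xi_i$. By Cramer's rule, every point of $K_x$ has
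coordinates in $[-1,1]$ with respect to the $\xi_i$. Therefore
\begin{equation}\label{eq:cell}
x+\rho K_x\subset B_x\subset x+d\rho K_x\subset x+\tfrac12\rho_1K_x .
\end{equation}
Two points $x,y\in\Omega$ are called \emph{adjacent} if $x+\frac14K_x$ and
$y+\frac14K_y$ have a point of $\Omega$ in common.

\begin{lemma}\label{le:grid}
The coarse grid has the following properties.
\begin{itemize}
\item[(i)] The cells cover $\Omega$.
\item[(ii)] Every $y\in\Omega$ is adjacent to at most $C$ centers.
\item[(iii)] Every element meets $x+\frac14K_x$ for at most $Cm_\delta^d$ centers $x$.
\item[(iv)] The construction takes at most $CNm_\delta^{2d}$ operations.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Every $z\in\Omega$ lies in $y+\theta K_y$ for a point $y$ of some $Y_T$, and
$y\in x+\frac12\rho K_x$ for some center $x$. By Lemma~\ref{le:slow},
$z\in x+(\frac12\rho+\theta\Lambda)K_x=x+\rho K_x\subset B_x$.

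(ii) Let the center $x$ be adjacent to $y$. Lemma~\ref{le:slow}, applied twice, gives
$\Lambda^{-2}K_y\subset K_x\subset\Lambda^2K_y$, and hence $x\in y+\Lambda^2K_y$.
Step (c) marks every point of every $Y_T$ that lies in $x+\frac12\rho K_x$, so that no
later center is in this set. The sets $x+\frac14\rho\Lambda^{-2}K_y$, for the centers
$x$ adjacent to $y$, are thus disjoint. Comparing volumes, their number is at most
$(1+4\Lambda^4/\rho)^d$.

(iii) If $T$ meets $x+\frac14K_x$, then $x$ is adjacent to a point of $Y_T$, by
Lemma~\ref{le:cover}. Now apply (ii).

(iv) Let $U=x+\frac14K_x$. We first show that each $z\in\Omega\cap(x+\rho_1K_x)$ is
joined to $x$ by a path in $\Omega\cap U$. Choose $x'\in x+\rho_1Z_x$ with
$|z-x'|_\infty\le\rho_1\delta$. The segment from $x$ to $x'$ lies in one element. By
(M2), it can be continued to $z$ by a path in $\Omega$ of length at most
$\kappa\sqrt d\,\rho_1\delta=\delta/4$. Both parts lie in $U$.

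Consequently, all of $\T_x$ is found by a graph search that starts from an element
containing $x$, and moves between elements and those of their faces, of any
dimension, that meet $U$. Each intersection test is a linear program of fixed size.
Every element that contains a visited face meets $U$, and every element has $O(1)$
faces. The search therefore costs $O(1)$ per element that meets $U$. By (iii), all
steps (b) together cost $CNm_\delta^d$, and all steps (c) cost $CNm_\delta^{2d}$.
\end{proof}

%---------------------------------------------------------------
\section{Kernel softening}\label{s:soft}

Let $p\ge1$ be the softening order. Let $\varphi$ be the indicator function of
$[-\frac34,\frac34]$, convolved $p+1$ times with the uniform probability density on
$[-\frac1{4(p+1)},\frac1{4(p+1)}]$. This spline is of class $C^p$, equals one on
$[-\frac12,\frac12]$, and vanishes outside $[-1,1]$. Differentiating $k$ of the
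densities once each shows that $|\varphi^{(k)}|\le(8p)^k$ for $k\le p$. With
$\chi(t)=\prod_i\varphi(t_i)$, the kernel softened on the scale $H$ is
\[
G_H(t)=G(t)\,\big(1-\chi(t/H)\big).
\]
Put $H_j=2^{1-j}$ and $g_j=G_{H_{j+1}}-G_{H_j}$. Because $G_{H_0}$ vanishes on $Q$,
\begin{equation}\label{eq:split}
G(t)=\sum_{j=0}^{J-1}g_j(t)+G(t)\,\chi(t/H_J),\qquad 0\ne t\in Q .
\end{equation}
The correction kernel $g_j$ vanishes outside $H_jQ$ and on $\frac14H_jQ$. From
\eqref{eq:asym}, Leibniz' rule and $k!\le p^k$, its directional derivatives satisfy
\begin{equation}\label{eq:gj}
|\partial_\zeta^kg_j|\le c\,H_j^{-a}\,\big(c\,p\,|\zeta|/H_j\big)^k,
\qquad \zeta\in\R^d,\quad 0\le k\le p .
\end{equation}
The subtransform of level $j$ is
\[
S_ju(z)=\int_\Omega g_j(y-z)\,u(y)\dd y,\qquad z\in\R^d .
\]
On level $j$ we use the bodies $K_x=K^j_x$ and the coarse grid of scale
$\delta_j=2H_j/\rho_1$, so that
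\begin{equation}\label{eq:supp}
H_jQ\subset\tfrac12\rho_1K_x .
\end{equation}
By \eqref{eq:gj}, $S_ju$ is smooth on the scale $H_j$. The next lemma shows that it
is in fact smooth on the scale of $K_x$, which can be much larger in some or all
directions.

\begin{lemma}\label{le:smooth}
There is a $C_1\le c(\kappa/\sigma)^c$, independent of $j$, $p$ and $\rho$, such that
\[
|\partial_\xi^pS_ju(z)|\le H_j^{-a}\,(C_1p)^p\,\|u\|_{L^1(\Omega)}
\]
for all $u\in V$, $x\in\Omega$, $z\in x+\frac12\rho_1K_x$ and $\xi\in K_x$.
\end{lemma}

\begin{proof}
We omit the index $j$ and estimate the contribution
$F(z)=\int_Tg(y-z)u(y)\dd y$ of one element. If $T$ misses $z+HQ$, then $F$ vanishes
near $z$. Otherwise choose $y_0\in T\cap(z+HQ)$. By \eqref{eq:supp},
$y_0\in x+\rho_1K_x$, so that $K_x\subset\Lambda K_{y_0}$. At the expense of a factor
$\Lambda^p$ we may assume that $\xi\in K_{y_0}$. Choose $\xi'\in Z_{y_0}$ with
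$\xi-\xi'\in\delta Q$.

The idea is to let the points of $T$ move along with $z$. By Lemma~\ref{le:lip}(ii)
and Appendix~A, there is a vector field $X$ on $T$, with Lipschitz constant
$L_X\le2d(1+L)^2$, such that
\[
X(y_0)=\xi',\qquad X(y)\in Z_y\quad\text{for all }y\in T .
\]
Let $\Psi_\tau(y)=y+\tau X(y)$ for $|\tau|\le\tau_0=1/(4+2L_X)$. This map is
bi-Lipschitz. Since $Z_y\subset2M_y$, it multiplies each barycentric coordinate of
$y$ by a factor in $[\frac12,\frac32]$. It therefore maps the interior of $T$ into the
interior, and the boundary into the boundary. The image of the interior is open by
invariance of domain. It is also relatively closed in the interior, because
$\Psi_\tau(T)$ is compact. Hence $\Psi_\tau(T)=T$, and a change of variables gives
\begin{equation}\label{eq:flow}
F(z+\tau\xi)=\int_Tg\big(y-z+\tau(X(y)-\xi)\big)\,P_y(\tau)\dd y,\qquad
P_y(\tau)=u(\Psi_\tau y)\det\big(I+\tau DX(y)\big).
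\end{equation}

For almost every $y$ the integrand is of class $C^p$ in $\tau$, with derivatives that
are bounded uniformly in $y$. We may thus differentiate under the integral sign; no
further derivatives of $X$ appear. The function $P_y$ is a polynomial of degree at
most $s+d$, and is bounded by $2^d\|u\|_{L^\infty(T)}$ on $[-\tau_0,\tau_0]$. Therefore
\[
|P_y^{(k)}(0)|\le c\,\tau_0^{-k}\,\|u\|_{L^\infty(T)},\qquad k\ge0 .
\]
At $\tau=0$, the first factor in \eqref{eq:flow} and its derivatives vanish unless
$y\in z+HQ$. In that case $|y-y_0|\le2\sqrt d\,H$, and
\[
|X(y)-\xi|\le|X(y)-X(y_0)|+|\xi'-\xi|\le2\sqrt d\,L_XH+\sqrt d\,\delta\le CH .
\]
By \eqref{eq:gj}, the $k$-th derivative of this factor is at most $cH^{-a}(Cp)^k$.
Leibniz' rule yields
\[
|\partial_\xi^pF(z)|\le c\,H^{-a}\,(Cp+\tau_0^{-1})^p\,|T|\,\|u\|_{L^\infty(T)} .
\]
Finally, $|T|\,\|u\|_{L^\infty(T)}\le c\|u\|_{L^1(T)}$, by affine invariance and
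equivalence of norms on the polynomials of degree at most $s$. Summation over $T$
completes the proof.
\end{proof}

%---------------------------------------------------------------
\section{Fast evaluation of discrete transforms}\label{s:fast}

All interpolations use the tensor product of $p$ Chebyshev nodes per direction. On
$[-1,1]$, the error is at most $2^{1-p}\|f^{(p)}\|_\infty/p!$ and the Lebesgue constant
is at most $p$. Interpolating in one direction at a time, and using
$p!\ge(p/\mathrm e)^p$, one finds for the interpolant $\mathcal If$ on $Q$ that
\begin{equation}\label{eq:cheb}
\max_i\|\partial_i^pf\|_\infty\le A\,(p/\mathrm e)^p
\quad\Longrightarrow\quad
\|f-\mathcal If\|_\infty\le2d\,p^{d-1}2^{-p}A .
\end{equation}
Moreover, $\|\mathcal If\|_\infty\le p^d\|f\|_\infty$. On a parallelepiped we
interpolate through its affine parametrization over $Q$.

First, $g_j$ is replaced by a kernel that can be integrated exactly. Divide $H_jQ$
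into $O(1)$ congruent cubes, small enough for \eqref{eq:gj} to imply the hypothesis of
\eqref{eq:cheb} with $A=cH_j^{-a}$. Let $\hat g_j$ be the interpolant of $g_j$ on each
of these cubes, and zero outside $H_jQ$. Let $\hat S_j$ be the transform with kernel
$\hat g_j$. Then
\begin{equation}\label{eq:hat}
|S_ju(z)-\hat S_ju(z)|\le c\,H_j^{-a}p^{d-1}2^{-p}\,\|u\|_{L^1(\Omega)},
\qquad z\in\R^d .
\end{equation}

Next, the size of the cells is fixed by
\begin{equation}\label{eq:rhofix}
\rho=\min\Big\{\frac{\rho_1}{2d},\ \frac1{\mathrm e\,C_1}\Big\}.
\end{equation}
For a center $x$, let $D_x$ be the set of the points of $\Omega\cap B_x$ that lie in
no earlier cell of the same level. By Lemma~\ref{le:grid}(i), these sets partition
$\Omega$ on each level. The algorithm is as follows.
\begin{itemize}
\item[(\emph{i})] \emph{Transfer.} For each level $j=0,\dots,J-1$ and each center $x$,
compute $\hat S_ju$ at the $p^d$ nodes of $B_x$. By \eqref{eq:cell} and
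\eqref{eq:supp}, only the elements in $\T_x$ contribute.
\item[(\emph{ii})] \emph{Interpolation.} On $D_x$, let $\tilde S_ju$ be the
interpolant of these values.
\item[(\emph{iii})] \emph{Summation.} Put $\tilde Gu=\sum_{j<J}\tilde S_ju$.
\end{itemize}
The nodal values form the representation referred to in Theorem~\ref{th:main}. No
interaction between two elements is ever formed.

%---------------------------------------------------------------
\section{Work estimates and error control}\label{s:work}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Error.} The last term in \eqref{eq:split} has $L^1$-norm at most $cH_J^{d-a}$.
Choose $J=O(\ell)$, $J\ge1$, so that this is at most $\eps/2$. By Young's inequality,
neglecting the term causes an error of at most $\frac12\eps\|u\|_{L^q}$ in $L^q$, and
for $q=\infty$ this holds at every point.

By \eqref{eq:cell}, \eqref{eq:rhofix} and Lemma~\ref{le:smooth}, the function
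$f(t)=S_ju(x+\rho\sum_it_i\xi_i)$ satisfies the hypothesis of \eqref{eq:cheb} with
$A=H_j^{-a}\|u\|_{L^1}$. The error \eqref{eq:hat} in the nodal values is amplified by
at most $p^d$. Hence, for every $z\in\Omega$,
\[
\sum_{j<J}|S_ju(z)-\tilde S_ju(z)|\le c\,J\,H_J^{-a}\,p^{2d}\,2^{-p}\,\|u\|_{L^1}.
\]
For a suitable $p=O(\ell)$ this is at most $\frac12\eps\|u\|_{L^1}$. Since
$|\Omega|\le1$, \eqref{eq:err} follows.

\emph{Transfer.} On all levels $m_{\delta_j}=O(\ell)$. By Lemma~\ref{le:grid}, the
grids are built in $CN\ell^{2d+1}$ operations, and each level has at most $CN\ell^d$
pairs $(x,T)$ with $T\in\T_x$. For such a pair, the coefficients of $u$ on $T$ are
mapped to the nodes of $B_x$ by a matrix with $O(p^d)$ entries. Each entry is a sum of
$O(1)$ integrals of polynomials of degree $O(p)$ over intersections of $T$ with a cube.
Such an intersection splits into $O(1)$ simplices, so that the entry is computed
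exactly in $O(\ell^c)$ operations during the set-up. Applying all the matrices takes
$CN\ell^d\,p^d\,J\le CN\ell^{2d+1}$ operations. This proves (i).

\emph{Point values.} For every cell, the set-up lists the cells of the same level and
of the next level that share a point of $\Omega$ with it. These lists are obtained by
testing, for each element $T$, all pairs of cells whose lists $\T_x$ contain $T$. This
takes $CN\ell^c$ operations. Since $K^j_x\subset2K_x^{j+1}$, \eqref{eq:cell} shows that
a cell of level $j$ with center $x$ lies in $x+\frac14K_x^{j+1}$. By
Lemma~\ref{le:grid}(ii) on levels $j$ and $j+1$, each list has length at most $C$. On
level $0$ all points are adjacent, because $\delta_0\ge4$, so that there are at most
$C$ cells.

Given $z\in\Omega$, one thus finds the cells that contain $z$, and the earliest of
them, by descending through the levels at a cost of $C$ per level. Evaluating one
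interpolant per level costs $O(Jp^d)$ in total. This proves (ii).

\emph{Galerkin integrals.} Let $T\in\T_x$. The set $D_x\cap T$ is obtained from
$B_x\cap T$ by removing at most $C$ listed cells. Up to a null set, it is a union of
regions of an arrangement of at most $C$ hyperplanes, and it is divided into simplices
in $C$ operations. The integrals over $D_x\cap T$ of the Lagrange polynomials of $B_x$
against the basis functions on $T$ are therefore computed exactly in $C\ell^c$
operations during the set-up. They form a matrix with $O(p^d)$ entries for each pair
$(x,T)$, and (iii) follows in the same way as (i).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:stab}]
Fix a nonzero, nonnegative smooth function with compact support in the interior of a
reference simplex. Let $b_T$ be an affine copy of it on $T$, and put $w=u\sum_Tb_T$.
Mapping to the reference simplex, and writing $\|\cdot\|$ for the $L^2$-norm, we have
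\[
\|u\|^2\le c\,\langle u,w\rangle,\qquad \|w\|\le c\,\|u\|,\qquad
\|w\|_{H^d(\R^d)}\le c\,h^{-d}\|u\| .
\]
By interpolation, $\|w\|_{H^{(d-a)/2}}\le c\,h^{-(d-a)/2}\|u\|$. In terms of the Fourier
transform, $\langle Gu,u\rangle=c\int|\omega|^{a-d}|\hat u(\omega)|^2\dd\omega$. The
Cauchy--Schwarz inequality gives
$\langle u,w\rangle\le c\,\langle Gu,u\rangle^{1/2}\|w\|_{H^{(d-a)/2}}$, and hence
$\|u\|^2\le c\,h^{a-d}\langle Gu,u\rangle$. It remains to apply \eqref{eq:err} with $q=2$
and with $\eps$ a small multiple of $\vartheta h^{d-a}$.
\end{proof}

%---------------------------------------------------------------
\section{Meshes without an angle condition}\label{s:general}

Without (M3), needles in unrelated directions can pass arbitrarily close to each
other, and Lemma~\ref{le:lip}(ii) gives no uniform bound. We then return to
integration along the coordinate directions, in the spirit of the integrated kernels
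of~\cite{BV,vBV}.

\begin{proof}[Proof of Theorem~\ref{th:general}]
\emph{Reduction to orthants.} Equations \eqref{eq:split} and \eqref{eq:hat} do not use
(M1)--(M3). It therefore suffices to compute $\sum_{j<J}\hat S_ju$ exactly, with
$J,p=O(\ell)$. The kernel $\sum_j\hat g_j$ is a sum of $O(\ell)$ polynomials of degree
$O(\ell)$, each restricted to an axis-parallel cube. Expand the polynomials, taken at
$y-x$, in monomials of $y$, and write each cube as a signed sum of $2^d$ orthants. This
leaves $O(\ell^c)$ problems of the following form: for a monomial $y^\alpha$ of degree
$O(\ell)$, evaluate
\[
\sum_{T\in\T}\Phi_T(x),\qquad
\Phi_T(x)=\int_{T\cap\{y\ge x\}}y^\alpha u(y)\dd y,
\]
at $N$ target points $x\in\R^d$. The inequality $y\ge x$ is meant componentwise.

\emph{One element.} Let $E_I$ be the span of the coordinate vectors with indices in
$I\subset\{1,\dots,d\}$. For every face $F$ of $T$ and every $I\ne\emptyset$ with
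$\dim(F+E_I)<d$, choose a hyperplane that contains $F+E_I$. We call these $O(1)$
hyperplanes the \emph{walls} of $T$. The equation of a wall involves at most $d-1$
variables.

Let $x$ lie neither on a wall nor on $\partial T$, and let $y\in T$, $y\ge x$. Let $F$ be
the smallest face of $T$ that contains $y$, possibly $T$ itself, and let
$I=\{i:y_i>x_i\}$. Then $x\in F+E_I$, and the choice of $x$ forces $\dim(F+E_I)=d$. This
means that the constraints active at $y$ have linearly independent gradients. The
polytope $T\cap\{y\ge x\}$ is thus empty or simple, its combinatorial type persists under
small changes of $x$, and its vertices are affine functions of $x$. Integration over a
fixed triangulation shows that, near $x$, $\Phi_T$ is a polynomial of degree $O(\ell)$
that can be computed in $O(\ell^c)$ operations. In particular, $\Phi_T$ is a single
polynomial on any open convex set that avoids the walls and $\partial T$.

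The walls divide $\R^d$ into $O(1)$ open convex chambers $W$. Call the $x_d$-direction
vertical, and let $\pi$ be the projection along it. If $F$ is a vertical facet, or a face
of dimension at most $d-2$, then $F+E_{\{d\}}$ lies in a wall, so that $\pi(W)$ misses
$\pi(F)$. Hence either $W$ misses $T$, or $\pi(W)$ lies in the interiors of the
projections of exactly one lower facet $F_W^-$ and one upper facet $F_W^+$. In the latter
case the two facets cut $W$ into at most three convex parts. Consequently, off the walls
and the hyperplanes of the facets,
\begin{equation}\label{eq:cham}
\Phi_T(x)=\sum_W\mathbf 1[x\in W]\,\Big(P_W^0(x)
+\sum_{\pm}P_W^\pm(x)\,\mathbf 1[x\text{ is above }F_W^\pm]\Big)
\end{equation}
with polynomials $P^0_W,P_W^\pm$. The inner sum is absent if $W$ misses $T$.

Since $\Phi_T$ is continuous, \eqref{eq:cham} holds for every $x$ if the indicators are
evaluated at $x+(\tau,\tau^2,\dots,\tau^d)$ with an infinitesimal $\tau>0$. This amounts
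to treating one side of each hyperplane as closed and the other as open. We use this
convention from here on.

\emph{Summation.} Group the $O(N)$ chambers of all the elements into $O(1)$ classes,
according to the number of walls and a variable omitted by each wall. Within a class, the
condition $x\in W$ consists of a bounded number of half-space conditions in $\R^{d-1}$.
By Appendix~B with $m=d-1$, the pairs $(W,x)$ with $x\in W$ can be partitioned into
nonempty products $\mathcal A_\nu\times\mathcal B_\nu$, where $\mathcal A_\nu$ is a set of
chambers and $\mathcal B_\nu$ a set of targets. The construction time and
$\sum_\nu(\#\mathcal A_\nu+\#\mathcal B_\nu)$ are at most $c_\eta N^{2-2/d+\eta/2}$.

Consider one product. The polynomials $P_W^0$, $W\in\mathcal A_\nu$, are added, and the
sum is evaluated on $\mathcal B_\nu$. The chambers in $\mathcal A_\nu$ belong to different
elements. The interiors of the projections of their facets $F_W^-$ intersect in an open
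convex set, which contains the projections of all the perturbed targets. No two of the
facets meet over this set, since the two elements would overlap just above a common point.
The facets therefore have the same vertical order over every target.

Sort the facets in this order, and form the partial sums of the polynomials $P_W^-$. For
each target, find by bisection the partial sum over the facets below it, and evaluate that
sum. The upper facets are treated in the same way. The cost is
$O((\#\mathcal A_\nu+\#\mathcal B_\nu)\,\ell^c\log(2N))$, and summation over $\nu$
completes the proof.
\end{proof}

The hard instances are laminates. Each of $n$ very thin layers contains one rod, and the
directions of the rods are arbitrary.

\begin{proof}[Proof of Theorem~\ref{th:hard}]
We work in the cube $Q$. A final rescaling to diameter at most one multiplies $Gu$ by a
constant. Write $y=(y',y_d)$.

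Scale the instance by $1/(2M)$, so that its points $x'$ lie in $[-\frac12,\frac12]^{d-1}$.
Write the hyperplanes as $f_i=0$, with $f_i$ affine and $|\nabla f_i|_\infty=1$. Since the
original data are integers, either $f_i(x')=0$ or $|f_i(x')|\ge\Delta=1/(2M^2)$. For an
integer $c_0$ that is sufficiently large in terms of $d$, put
\[
w=\frac{\Delta^{d-1}}{c_0\,n^2},\qquad r=d^2nw,\qquad I_i=[(2i-1)w,\,2iw].
\]
Let $u$ be the indicator function of the union of the disjoint rods
\[
R_i=\{y\in Q:\ |f_i(y')|\le w,\ y_d\in I_i\},\qquad i=1,\dots,n .
\]
For each point $x'$, use the targets $(x',0)$ and $(x',-2r)$, and consider
\[
D(x')=Gu(x',0)-Gu(x',-2r)
=\sum_i\int_{R_i}\Big(|y-(x',0)|^{2-d}-|y-(x',-2r)|^{2-d}\Big)\dd y .
\]
The integrand is positive, because $y_d>0$.

Suppose that $f_i(x')=0$. Choose a coordinate in which $f_i$ has slope $\pm1$, and restrict
the other $d-2$ coordinates of $y'-x'$ to $[-nw,nw]$. This defines a part of $R_i$ that has
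volume $2w^2(2nw)^{d-2}$ and lies within distance $r$ of $(x',0)$. On it, the integrand is at
least $r^{2-d}-(2r)^{2-d}\ge\frac12r^{2-d}$. Thus
\begin{equation}\label{eq:yes}
D(x')\ge(2/d^2)^{d-2}\,w^2 .
\end{equation}
Suppose instead that $x'$ lies on no hyperplane. Then $|y'-x'|\ge\Delta/(2\sqrt d)$ on all
the rods. By the mean value theorem the integrand is at most $c\,r\Delta^{1-d}$, and each rod
has volume at most $2^{d-1}w^2$. Thus, with $c$ independent of $c_0$,
\begin{equation}\label{eq:no}
D(x')\le c\,n^2w^3\Delta^{1-d}=c\,w^2/c_0 .
\end{equation}
For large $c_0$, values of $Gu$ whose error is a small multiple of $w^2$ distinguish
\eqref{eq:yes} from \eqref{eq:no}. An error of $(nM)^{-c}$ therefore suffices.

It remains to construct the mesh. Divide $[-1,1]$ into the points $-1,w,2w,\dots,2nw,1$ and
the open intervals between them, and call these the pieces. Let $E$ range over the relatively
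open faces of $[-1,1]^{d-1}$, including its interior. For a piece contained in $I_i$, form its
products with the nonempty sets into which the signs ($-$, $0$ or $+$) of $f_i-w$ and $f_i+w$
divide $E$. For any other piece, form its product with $E$ itself.

This partitions $Q$ into $O(n)$ relatively open convex polytopes. Because the intervals $I_i$
are separated by gaps, the relative boundary of each polytope is a union of $O(1)$ others.
Triangulate the polytopes in order of increasing dimension, by joining the triangulated
boundary of each one to the average of its vertices. The result is a conforming mesh of $O(n)$
simplices, in which each rod is a union of elements.

All the vertices have rational coordinates with denominators at most $(nM)^c$. Each element
therefore has volume at least $(nM)^{-c}$, and hence width at least $(nM)^{-c}$ in every
direction. The width of a simplex in a unit direction $\xi$ is the largest value of
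$|\xi\cdot(v-v')|$ over its edges. This gives $\sigma\ge(nM)^{-c}$.
\end{proof}

%---------------------------------------------------------------
\section{Conclusion}

This work examined how far the cost of evaluating an integral transform can be made
independent of the mesh. For weakly singular, asymptotically smooth convolution kernels on
conforming simplicial meshes of a Lipschitz polyhedron, the maximum angle condition was shown
to suffice in every dimension. The work per element is then polylogarithmic in the accuracy,
for point values and for Galerkin integrals alike. On general tetrahedral meshes, $N$ point
values can be computed with exponent $4/3+\eta$, and a smaller exponent than $4/3$ would carry
over to Hopcroft's problem in the plane with integer data.

The estimates are asymptotic and assume exact arithmetic. The constants and the powers of the
logarithm were not optimized, and the algorithm has not been tested numerically. Whether the
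logarithms can be removed on these meshes when only discretization accuracy is required, as
in~\cite{BV,vBV} for uniform grids, remains open.

%---------------------------------------------------------------
%---------------------------------------------------------------
\section*{Appendix A}

This appendix constructs the vector field used in Lemma~\ref{le:smooth}. The compact convex
sets $Z_y$, $y\in T$, depend on $y$ with Lipschitz constant $L$ in the Hausdorff distance.
Let $y_0\in T$ and $\xi'\in Z_{y_0}$. Denote by $\Pi_y$ the nearest point projection onto
$Z_y$, and put $r=r(y)=|y-y_0|$. Define $X(y)$ as the average of $\Pi_y(\xi'+r\zeta)$ over
$|\zeta|\le1$. By convexity $X(y)\in Z_y$, and clearly $X(y_0)=\xi'$.

The projection satisfies $\Pi_y(q)=q-\frac12\nabla_q\operatorname{dist}(q,Z_y)^2$. For $r>0$
the divergence theorem therefore gives
\[
X(y)=\xi'-\frac d2\int_{|\omega|=1}\frac{f_\omega(y)^2}{r(y)}\,\omega\dd\mu(\omega),
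\qquad f_\omega(y)=\operatorname{dist}\big(\xi'+r(y)\,\omega,\ Z_y\big),
\]
where $\mu$ is the uniform probability measure on the sphere. The function $f_\omega$ is
Lipschitz with constant $1+L$ and vanishes at $y_0$, so that $0\le f_\omega\le(1+L)r$. Hence
$f_\omega^2/r$ extends continuously by zero at $y_0$, and almost everywhere
\[
\big|\nabla(f_\omega^2/r)\big|\le2\,\frac{f_\omega}{r}\,|\nabla f_\omega|
+\frac{f_\omega^2}{r^2}\le3(1+L)^2 .
\]
Since $T$ is convex, $X$ is Lipschitz with constant at most $\frac32d(1+L)^2$.

%---------------------------------------------------------------
\section*{Appendix B}

This appendix derives the standard range searching bound used in Section~\ref{s:general}.
Fix $m\ge1$, $k\ge0$ and $\beta>2m/(m+1)$. Suppose that each of at most $n$ sources carries
$k$ open or closed half-spaces of $\R^m$, and that each of at most $n$ targets carries $k$
points of $\R^m$. A source and a target \emph{match} if the $i$-th point lies in the $i$-th
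half-space for all $i$. We claim that the matching pairs can be partitioned into products of a
set of sources and a set of targets, and that all these sets can be listed in $O(n^\beta)$
operations. In this appendix the constants depend on $m$, $k$ and $\beta$.

We use the cutting theorem~\cite{Ch}: given $n$ hyperplanes in $\R^m$ and a fixed integer $R$,
one can divide $\R^m$, in $O_R(n)$ operations, into at most $c_mR^m$ possibly unbounded
simplices, such that the interior of each meets at most $n/R$ of the hyperplanes. The constant
$c_m$ depends only on $m$.

Apply the theorem to the boundaries of the $k$-th half-spaces. Assign each target to a
relatively open face, of one of the simplices, that contains its $k$-th point. Split the
resulting groups until each has at most $\lceil n/R^m\rceil$ targets. There are then $O(R^m)$
groups. For each group, all but $n/R$ of the sources satisfy the $k$-th condition either for
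every target of the group or for none. The former give one problem with $k-1$ conditions, and
the latter are discarded.

For the at most $n/R$ remaining sources, the roles are exchanged. Normalize the affine function
that defines the $k$-th half-space so that one of its coefficients is $\pm1$. This gives $O(1)$
classes of sources. In each class the other $m$ coefficients form a point of $\R^m$, on which
each target imposes a half-space condition, possibly a trivial one. Repeat the preceding step
with the sources as points, now in groups of at most $\lceil n/R^{m+1}\rceil$. In total there
remain $O(R^{2m})$ problems with $k$ conditions, each with at most $\lceil n/R^{m+1}\rceil$
sources and at most as many targets.

Problems with $n<R^{m+1}$ are solved directly. For larger $n$, the work satisfies
\[
W_k(n)\le c'_mR^{2m}\,W_k\big(\lceil n/R^{m+1}\rceil\big)+c_R\big(W_{k-1}(n)+n\big),
\qquad W_0(n)=O(n),
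\]
where $c'_m$ depends only on $m$. Choose $R$ so large that
$c'_mR^{2m}(2/R^{m+1})^\beta\le\frac12$. Since $\beta>1$, induction on $k$ and $n$ gives
$W_k(n)=O(n^\beta)$.

\end{document}
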